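# Intermediate tensor ranks in iterations for structured inverses

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a Hermitian positive definite matrix $A$ and its inverse both be sums of $p$ Kronecker products, and let $\operatorname{cond}(A)\le\kappa$. We ask how many such products are needed for the Newton–Schulz iterates leading from $I/\|A\|$ to $A^{-1}$. For $p\ge9$, large $\kappa$ and relative spectral accuracy $\varepsilon\le10^{-2}$, the worst case is $p^{\Theta(\kappa^{1/4}\log(1/\varepsilon))}$. If every step is truncated to a fixed rank, the rank from which convergence is guaranteed for all truncations with a given, sufficiently large quasi-optimality constant is $p^{\Theta(\kappa^{1/4}\log\kappa)}$. The obstruction is not specific to Newton's method. We construct a matrix and a quasi-optimal truncation in the spectral norm, with rank bound $p^{\Omega(\kappa^{1/4})}$, for which no sequence of linear combinations and truncated products comes close to $A^{-1}$.

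**Mathematics Subject Classification** 65F10 · 65F55 · 15A69 · 41A10

## 1 Introduction

An iteration for a large matrix can be carried out in a compressed format only if its intermediate results fit that format. A basic example is the Newton–Schulz iteration for a Hermitian positive definite matrix,

$$X_0=\alpha I,\quad \alpha=\|A\|^{-1},\qquad X_k=\Phi(X_{k-1}),\quad \Phi(X):=X(2I-AX). \tag{1.1}$$

Hackbusch, Khoromskij and Tyrtyshnikov [7] proved that quadratic convergence survives truncation once the iterates are close to a structured limit. For the steps before that point they give numerical evidence. The inverse of their discrete Laplacian needs 13 Kronecker products at accuracy $10^{-6}$, and no reported iterate needs more than 14 [7, Tables 1 and 3].

This suggests the following question. *If both $A$ and $A^{-1}$ have small tensor rank, how large can the ranks become in between?*

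Consider

$$A=\begin{bmatrix}I+KK^*&K\\K^*&I\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}I&-K\\-K^*&I+K^*K\end{bmatrix},\qquad K=\frac s2(I-U). \tag{1.2}$$

For a suitable permutation matrix $U$ of order $n^2$ and $s\asymp\log n$, both matrices have tensor rank at most 9 and condition number $O(\log^4n)$. Nevertheless, we shall see that one iterate needs at least $n^c$ Kronecker products, with an absolute $c>0$, even for an accuracy of one per cent.

Our main result is that the family (1.2) is extremal. We determine the logarithm of the largest intermediate rank up to a constant factor, simultaneously in the rank $p\ge9$, the (large) condition number $\kappa$ and the accuracy $\varepsilon\le10^{-2}$. We then determine, in the same sense, the rank at which the local theory of [7] extends to the starting value $\alpha I$ for every quasi-optimal truncation in the spectral norm. Finally, we show that below a rank exponential in $\kappa^{1/4}$ no division-free method has such a guarantee.

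The closest earlier results are upper bounds. Kressner and Uschmajew [9] estimate ranks by balancing the convergence of a polynomial iteration against its rank growth, without assuming that the inverse is structured. Bachmayr and Dahmen [2] and Bachmayr and Schneider [3] control ranks in terms of the solution, for linearly convergent iterations with specially chosen thresholds. For hierarchical matrices, variable tolerances are used in [1] to reduce the size of Newton iterates in practice. Nearly matching upper and lower rank bounds are known for the evolution operators of local Hamiltonians [10], but these concern the target matrix itself. We know of no earlier lower bound for the intermediate matrices when the data and the result both have bounded tensor rank.

Several of our tools have a history. The scale $\kappa^{1/4}$ for approximation by Laurent polynomials is that of the extended Krylov method of Druskin and Knizhnerman [6]. The idea of converting polynomial degree into matrix rank comes from communication complexity, see Sherstov [12]. The matrix $U$ is built from the shift, a standard matrix product unitary [4]. The use of binomial tails in Lemma 4.1 follows Newman and Rivlin [11].

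Section 2 states the theorems and proves the upper bounds. Section 3 describes an algebra in which tensor approximation is equivalent to trigonometric approximation. Section 4 applies this to (1.2) and proves the lower bounds.

## 2 Main results

Let $V=\mathbb C^{n_1\times n_1}\otimes\mathbb C^{n_2\times n_2}$, and let $S_\rho\subset V$ be the closed set of matrices of tensor rank at most $\rho$, that is, sums of $\rho$ Kronecker products. Unless indicated otherwise, norms and distances are spectral. Put

$$\operatorname{rank}_\varepsilon(X):=\min\{\rho:\operatorname{dist}(X,S_\rho)\le\varepsilon\|X\|\}.$$

The class $\mathcal A(p,\kappa)$ consists of all Hermitian positive definite matrices, with arbitrary $n_1,n_2$, such that $A,A^{-1}\in S_p$ and $\operatorname{cond}(A)\le\kappa$.

The letters $c,C$ denote positive absolute constants which may change from line to line. **Throughout, $p\ge9$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant.**

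### 2.1 Exact iteration

With $N=2^k$ we have $X_k=f_N(A)$, where

$$f_N(\lambda)=\alpha\sum_{j<N}(1-\alpha\lambda)^j=\frac{1-(1-\alpha\lambda)^N}{\lambda}. \tag{2.1}$$

In particular, $0\prec X_k\preceq A^{-1}$ and $\|X_k\|\le\alpha N$.

**Lemma 2.1** *Let $\Lambda\ge1$, let $D\ge2\sqrt\Lambda$ be an integer, and let $f$ be a polynomial with $|f|\le1$ on the disc $|\zeta-\Lambda|\le\Lambda$. Then there is a Laurent polynomial $g$ with exponents in $[-D,D]$ such that $|f-g|\le C2^{-D/\sqrt\Lambda}$ on $[1/\Lambda,\Lambda]$.*

*Proof* Let $\Gamma$ be the boundary of the part of the disc where $|\arg\zeta|\le\pi/3$. It consists of two segments and an arc on which $\Lambda\le|\zeta|\le2\Lambda$. For $\zeta\in\Gamma$ and $\lambda\in[1/\Lambda,\Lambda]$ we have $|\zeta-\lambda|\ge|\zeta|/3$.

Put $\chi(\zeta)=T_D(1-2\zeta/\Lambda)$, where $T_D$ is the Chebyshev polynomial. Then $|\chi|\le1$ on $[0,\Lambda]$, and $|\chi(\zeta)|\ge\sinh(Dy)$, where $y\ge0$ is given by $\Lambda\cosh y=|\zeta|+|\zeta-\Lambda|$. On the arc and on the full rays $\arg\zeta=\pm\pi/3$ we have $\cosh y\ge1+|\zeta|/(2\Lambda)$, hence $e^y\ge1+\sqrt{|\zeta|/\Lambda}$. If also $|\zeta|\ge1$, then $Dy\ge\log2$ and

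$$|\chi(\zeta)|\ge\tfrac38\bigl(1+\sqrt{|\zeta|/\Lambda}\bigr)^D.$$

Set $\psi_\zeta(\lambda)=\chi(\lambda)/\chi(\zeta)$ for $|\zeta|\ge1$, and $\psi_\zeta(\lambda)=\chi(1/\lambda)/\chi(1/\zeta)$ for $0<|\zeta|<1$. Since $\psi_\zeta(\zeta)=1$, the function

$$g(\lambda)=\frac1{2\pi i}\int_\Gamma f(\zeta)\frac{1-\psi_\zeta(\lambda)}{\zeta-\lambda}\,d\zeta$$

is a Laurent polynomial of the required form. Use Cauchy's formula for $f$ and substitute $v=(\max(|\zeta|,|\zeta|^{-1})/\Lambda)^{1/2}$ on the segments. This gives

$$|f(\lambda)-g(\lambda)|\le C2^{-D}+C\int_{\Lambda^{-1/2}}^\infty(1+v)^{-D}\frac{dv}v\le C(1+\Lambda^{-1/2})^{-D}\le C2^{-D/\sqrt\Lambda}.\qquad\square$$

**Theorem 2.2** *For $0<\varepsilon\le10^{-2}$, the iterates (1.1) satisfy*

$$p^{\,c\kappa^{1/4}\log(1/\varepsilon)}\le\sup_{A\in\mathcal A(p,\kappa)}\ \max_k\ \operatorname{rank}_\varepsilon(X_k)\le p^{\,C\kappa^{1/4}\log(1/\varepsilon)}.$$

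*Proof of the upper bound* Scale $A$ so that $\|A\|=\|A^{-1}\|=\Lambda\le\sqrt\kappa$, and put $t=\alpha N$. Then

$$\|X_k\|\ge f_N(1/\Lambda)\ge\Lambda(1-e^{-t/\Lambda})\ge\tfrac12\min(t,\Lambda).$$

If $t\le\Lambda$, apply Lemma 2.1 to $f_N/t$. Otherwise apply it to $(1-\alpha\lambda)^N$ and use the last expression in (2.1). In both cases $X_k$ is approximated, with relative error at most $C2^{-D/\sqrt\Lambda}$, by a linear combination of $A^{-D-1},\dots,A^D$. Its tensor rank is at most $(2D+2)p^{D+1}$. Take $D=\lceil C\sqrt\Lambda\log(1/\varepsilon)\rceil$. $\square$

The lower bound is proved in Sect. 4.2.

### 2.2 Iteration with truncation

Truncation changes all later iterates, so one might hope that it avoids the large ranks. For sufficiently accurate truncation this is impossible, however the truncation is performed.

**Theorem 2.3** *For $0<\varepsilon\le\kappa^{-5}$ there is $A\in\mathcal A(p,\kappa)$ with the following property. Every bounded sequence of Hermitian matrices satisfying*

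$$Y_0=\alpha I,\qquad\|Y_k-\Phi(Y_{k-1})\|_F\le\varepsilon\|\Phi(Y_{k-1})\|_F\quad(k=1,2,\dots)$$

*contains a matrix of tensor rank at least $p^{\,c\kappa^{1/4}\log(1/\varepsilon)}$.*

Next we prescribe the rank instead of the tolerance. A map $R:V\to S_\rho$ is called *$\gamma$-quasi-optimal* if

$$\|X-R(X)\|\le\gamma\operatorname{dist}(X,S_\rho)\qquad\text{for all }X\in V.$$

Such a map fixes $S_\rho$ and satisfies condition (2.9) of [7], with $c_R=\gamma$, at every point of $S_\rho$. Consider

$$Y_0=\alpha I,\qquad Y_k=R(\Phi(Y_{k-1})). \tag{2.2}$$

We shall use the identity

$$\Phi(Y)-\Phi(X)=(Y-X)(I-AX)+(I-YA)(Y-X). \tag{2.3}$$

Since $\|I-AX_k\|\le1$, it implies

$$\|\Phi(Y)-X_{k+1}\|\le3\|Y-X_k\|\qquad\text{if }\|A\|\,\|Y-X_k\|\le1. \tag{2.4}$$

**Theorem 2.4**

*(a) Let $1\le\gamma\le\kappa$ and $\rho\ge p^{\,C\kappa^{1/4}\log\kappa\,\log(2\gamma)}$. For every $A\in\mathcal A(p,\kappa)$ and every $\gamma$-quasi-optimal $R:V\to S_\rho$, the sequence (2.2) converges to $A^{-1}$. The convergence is quadratic after at most $C\log\kappa$ steps.*

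*(b) There are $A\in\mathcal A(p,\kappa)$, a rank $\rho\ge p^{\,c\kappa^{1/4}\log\kappa}$ and a $21$-quasi-optimal $R:V\to S_\rho$ for which (2.2) does not converge to $A^{-1}$.*

*Proof of (a)* Let $m$ be the least integer with $2^m\ge\kappa\log(8\gamma\kappa)$, and put $\varepsilon=(6\gamma)^{-m}/(8\gamma\kappa)$. Then $m\le C\log\kappa$ and $\log(1/\varepsilon)\le C\log\kappa\log(2\gamma)$. The upper bound of Theorem 2.2 gives $\operatorname{rank}_\varepsilon(X_k)\le\rho$ for all $k$.

Set $e_k=\|A\|\,\|Y_k-X_k\|$. As long as $e_k\le1$, (2.4) yields

$$e_{k+1}\le3e_k+\gamma(3e_k+\varepsilon\kappa)\le6\gamma e_k+\gamma\varepsilon\kappa.$$

Since $e_0=0$, we obtain $e_k\le(6\gamma)^k\varepsilon\kappa\le1/(8\gamma)$ for $k\le m$. Also $\|A\|\,\|X_m-A^{-1}\|\le\kappa e^{-2^m/\kappa}\le1/(8\gamma)$. Thus $r_k=\|A\|\,\|Y_k-A^{-1}\|$ satisfies $r_m\le1/(4\gamma)$.

The local argument of [7] now applies. From

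$$A^{-1}-\Phi(Y)=(A^{-1}-Y)A(A^{-1}-Y) \tag{2.5}$$

and $A^{-1}\in S_\rho$ we get $r_{k+1}\le2\gamma r_k^2$. Hence $2\gamma r_k\le2^{-2^{k-m}}$ for $k\ge m$. $\square$

Theorems 2.3 and 2.4(b) are proved in Sect. 4.3.

### 2.3 The case of an arbitrary division-free iteration

Given $A$ and $R$, the *reachable* matrices form the smallest linear space which contains $I$ and $A$, and which contains $R(Z)$ whenever $Z$ is a linear combination of products of at most three reachable matrices.

This covers Newton's method with any scaling, as well as Richardson, Chebyshev and conjugate gradient iterations with truncated products. The number of steps is unrestricted, and the scalar coefficients may depend on $A$ in any way.

**Theorem 2.5** *Let $0<\delta\le1$ and $p,\kappa\ge C\delta^{-2}$. There are $A\in\mathcal A(p,\kappa)$, a rank $\rho\ge p^{\,c\sqrt\delta\,\kappa^{1/4}}$ with $A,A^{-1}\in S_\rho$, and a $(1+\delta)$-quasi-optimal $R:V\to S_\rho$ such that*

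$$\|Y-A^{-1}\|>\tfrac13\|A^{-1}\|\qquad\text{for every reachable }Y.$$

*For all $p\ge9$ and $\kappa\ge\kappa_0$, the same holds with $\rho\ge p^{\,c\kappa^{1/4}}$ and an $8$-quasi-optimal $R$.*

The proof is given in Sect. 4.4.

*Remark 2.6* Theorem 2.5 limits what can be deduced from quasi-optimality. A particular truncation may do better. Let $R$ be the SVD truncation onto $S_\rho$, which is optimal in the Frobenius norm, and let $\rho\ge17\kappa^2p$. Then $Y\mapsto R(Y+\alpha(I-AY))$ converges linearly to $B=A^{-1}$.

This follows from a known hard thresholding argument (cf. [8]). Put $E=Z-R(Z)$ and $e=\|Z-B\|_F$, and rearrange the entries so that tensor rank becomes rank. The singular values of $E$ are at most $e/\sqrt{\rho+1-p}$. The compression of $B$ to the singular subspaces of $E$ has rank at most $p$ and Frobenius norm at most $2e$. Therefore

$$\|R(Z)-B\|_F^2=e^2-\|E\|_F^2+2\operatorname{Re}\langle B,E\rangle\le(1+1/\kappa)e^2,$$

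while the untruncated step multiplies the squared error by at most $(1-1/\kappa)^2$.

## 3 Truncation in the algebra of a shift

### 3.1 General framework

Let $\tau$ denote the trace divided by the order of the matrix, and put $\|Y\|_\tau=\tau(Y^*Y)^{1/2}$. Orthogonality of matrices refers to this norm.

Fix integers $b,L\ge2$. The space $H$ has an orthonormal basis indexed by pairs $(a,x)$, where $a\in\mathbb Z/2L\mathbb Z$ and $x$ is a word of length $L$ in $b$ letters. Define a permutation matrix $U$ on $H\otimes H$ by

$$(a,x_1\dots x_L;\ a',y_1\dots y_L)\mapsto(a+1,\,y_Lx_1\dots x_{L-1};\ a'+1,\,x_Ly_1\dots y_{L-1}).$$

Then $U^{2L}=I$. Unless stated otherwise, the exponent $j$ ranges over $-L<j\le L$.

For $j\ge0$ and words $u,v$ of length $j$, let $P_{j,u,v}$ map each basis vector $(a,x'u)$ to $b^{j/2}(a+j,vx')$ and annihilate the remaining basis vectors. Then $U^j=b^{-j}\sum_{u,v}P_{j,u,v}\otimes P_{j,v,u}$. Taking adjoints for negative $j$, we obtain

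$$U^j=b^{-|j|}\sum_{\nu=1}^{b^{2|j|}}P_{j\nu}\otimes Q_{j\nu}. \tag{3.1}$$

Each of the families $(P_{j\nu})_{j,\nu}$ and $(Q_{j\nu})_{j,\nu}$ is orthonormal, because its members have norm one and disjoint sets of nonzero entries.

From now on, $V$ is the space of matrices on $(\mathbb C^2\otimes H)\otimes H$, with tensor rank taken across the displayed splitting. Let $\mathcal T\subset V$ be the algebra of matrices

$$X=\sum_jC_j\otimes U^j,\qquad C_j\in\mathbb C^{2\times2},\qquad\text{with symbol}\quad X(\theta)=\sum_jC_je^{ij\theta}.$$

Let $\Omega$ be the grid of the $2L$ multiples of $\pi/L$ modulo $2\pi$. Since $\tau(U^j)=0$ for $j\ne0$, the spectral projector $\Pi_\theta$ of $U$ for $e^{i\theta}$ satisfies $\tau(\Pi_\theta)=1/(2L)$ for every $\theta\in\Omega$. Thus $X$ is unitarily equivalent to a direct sum of copies of the matrices $X(\theta)$, $\theta\in\Omega$.

For $1\le d<L$, let $\mathcal T_d$ be the subspace where $C_j=0$ for $|j|>d$. By (3.1),

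$$\mathcal T_d\subset S_{\rho_d},\qquad\rho_d:=1+2\sum_{j=1}^db^{2j},\qquad b^{2d}\le\rho_d\le\tfrac83b^{2d}. \tag{3.2}$$

For arbitrary $Y\in V$ and $x,y\in\mathbb C^2$, put $Y^{xy}=(x^*\otimes I)Y(y\otimes I)$. Define $C_j(Y)$ by $x^*C_j(Y)y=\tau(U^{-j}Y^{xy})$. The map $\mathcal EY=\sum_jC_j(Y)\otimes U^j$ is a projection onto $\mathcal T$. It does not increase the spectral norm, because $x^*(\mathcal EY)(\theta)y=2L\,\tau(\Pi_\theta Y^{xy})$.

### 3.2 Application to tensor approximations

The next lemma shows that, for approximating elements of $\mathcal T$, the set $S_{\rho_d}$ is hardly better than its small subspace $\mathcal T_d$.

**Lemma 3.1** *For $Y\in S_\rho$,*

$$\|C_j(Y)\|\le\sqrt{2\rho}\;b^{-|j|}\|Y\|_\tau. \tag{3.3}$$

*For $X\in\mathcal T$ and $1\le d<L$,*

$$\operatorname{dist}(X,\mathcal T_d)\le\Bigl(1+\frac6{b-1}\Bigr)\operatorname{dist}(X,S_{\rho_d}). \tag{3.4}$$

*Proof* Fix $j$ and unit vectors $x,y$, and put $m=b^{2|j|}$. Let $B$ be the $m\times m$ matrix of the coefficients of $Y^{xy}$ with respect to the orthonormal system $(P_{j\nu}\otimes Q_{j\mu})_{\nu,\mu}$. Then

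$$\operatorname{rank}B\le\rho,\qquad\|B\|_F\le\|Y^{xy}\|_\tau\le\sqrt2\,\|Y\|_\tau,\qquad x^*C_j(Y)y=m^{-1/2}\operatorname{tr}B.$$

This proves (3.3).

Now let $\rho=\rho_d$, $|j|>d$ and $\eta=\|X-Y\|$. The corresponding coefficient matrix of $X$ is $\xi m^{-1/2}I$, where $\xi=x^*C_j(X)y$. Hence $D=B-\xi m^{-1/2}I$ satisfies $\|D\|_F\le\eta$. Let $\Pi$ be the orthogonal projector onto the range of $B$. By (3.2),

$$t:=\frac{\operatorname{rank}\Pi}m\le\tfrac83b^{-2(|j|-d)}\le\tfrac23.$$

We have $m^{-1/2}\operatorname{tr}B=m^{-1/2}\operatorname{tr}(\Pi D)+t\xi$ and $\|(I-\Pi)D\|_F=|\xi|\sqrt{1-t}$. The Cauchy–Schwarz inequality gives

$$|x^*C_j(Y)y|\le\sqrt t\,\|\Pi D\|_F+\frac t{\sqrt{1-t}}\|(I-\Pi)D\|_F\le\eta\sqrt{\frac t{1-t}}\le\sqrt8\,b^{-(|j|-d)}\eta.$$

Consequently $\sum_{|j|>d}\|C_j(Y)\|\le6\eta/(b-1)$. Delete these terms from $\mathcal EY$ and use $\|X-\mathcal EY\|\le\eta$ to obtain (3.4). $\square$

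We shall also need two classical inequalities [5, Chap. 4]. A trigonometric polynomial $q$ of degree at most $m$ satisfies $\sup|q'|\le m\sup|q|$ (Bernstein). In particular,

$$\max_\Omega|q|\ge\Bigl(1-\frac{\pi m}{2L}\Bigr)\sup_{\mathbb R}|q|. \tag{3.5}$$

On an interval of length $l$, a polynomial $P$ of degree at most $m$ satisfies $\sup|P'|\le(2m^2/l)\sup|P|$ (Markov).

## 4 An extremal example

### 4.1 The matrix

Let $b\ge2$ be the largest integer with $1+2b^2\le p$. Then $b\ge p^{1/5}$. Put

$$\Lambda=\sqrt\kappa,\qquad s=\kappa^{1/4}-\kappa^{-1/4},$$

and define $A$ by (1.2), with $U$ from Sect. 3. The length $L$ will be chosen in each proof. Both $A$ and $A^{-1}$ belong to $\mathcal T_1\subset S_p$, and

$$\det A(\theta)=1,\qquad\operatorname{tr}A(\theta)=\operatorname{tr}A^{-1}(\theta)=w(\theta):=2+s^2\sin^2(\theta/2).$$

The eigenvalues of $A(\theta)$ are $\lambda$ and $1/\lambda$, where $\lambda\ge1$ solves $\lambda+1/\lambda=w(\theta)$. As $\theta$ runs from $0$ to $\pi$, $\lambda$ runs from $1$ to $\Lambda$. Since $0,\pi\in\Omega$, the numbers $1/\Lambda$, $1$ and $\Lambda$ are eigenvalues of $A$. Thus $A\in\mathcal A(p,\kappa)$ and $\alpha=1/\Lambda\le s^{-2}$.

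For every function $f$,

$$f(A(\theta))_{11}=\frac{\lambda f(\lambda)+f(1/\lambda)}{1+\lambda}. \tag{4.1}$$

Indeed, both sides depend only on $f(\lambda^{\pm1})$, and they agree for affine $f$ because $A(\theta)_{11}=w-1$.

Moreover, $\alpha s^2=(1-\alpha)^2$, so $\det(I-\alpha A(\theta))=(1-\alpha)^2\cos^2(\theta/2)$. By (2.1), for $\theta\in\Omega$ and $N=2^k$,

$$h_k(\theta):=\det\bigl(A^{-1}(\theta)-X_k(\theta)\bigr)=(1-\alpha)^{2N}\cos^{2N}(\theta/2). \tag{4.2}$$

**Lemma 4.1** *Let $d\ge s$ be an integer, let $L=9d$, and choose $k$ so that $sd\le N=2^k<2sd$. Then every $Y\in\mathcal T_d$ satisfies*

$$\max_{\theta\in\Omega}\frac{|\det(A^{-1}(\theta)-Y(\theta))-h_k(\theta)|}{w(\theta)}\ge\frac1{36}e^{-136d/s}. \tag{4.3}$$

*Furthermore,*

$$\operatorname{dist}(X_k,\mathcal T_d)\ge e^{-141d/s}. \tag{4.4}$$

*Proof* Consider the Fejér kernels

$$F_m(\theta)=\sum_{|j|<m}\Bigl(1-\frac{|j|}m\Bigr)e^{ij\theta}=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}$$

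and the de la Vallée Poussin remainder

$$\varphi(u)=u(0)-\frac1{2L}\sum_{\theta\in\Omega}(2F_{6d}-F_{3d})(\theta)\,u(\theta).$$

Both kernels have mean one on $\Omega$, so $|\varphi(u)|\le4\max_\Omega|u|$. The number $\varphi(e^{ij\theta})$ is nonnegative for every integer $j$. It equals $0$ for $|j|\le3d$ and $1$ for $6d\le|j|\le9d$.

The function $G=F_d/d$ has nonnegative Fourier coefficients with sum one, and $0\le Gw\le2+s^2/d^2\le3$. The determinant $g=\det(A^{-1}-Y)(\theta)$ has degree at most $2d$, so $\varphi(Gg)=0$. The left-hand side of (4.3) is therefore at least $\varphi(Gh_k)/12$.

All Fourier coefficients of the right-hand side of (4.2) are nonnegative. Hence

$$\varphi(Gh_k)\ge(1-\alpha)^{2N}\sum_{j=7d}^{8d}4^{-N}\binom{2N}{N+j}.$$

For $0\le j\le N/2$,

$$4^{-N}\binom{2N}{N+j}\ge\frac{(1-j/N)^j}{2\sqrt N}\ge\frac{e^{-2j^2/N}}{2\sqrt N}.$$

As $s\ge16$, this applies to every term, and the sum is at least $\frac13e^{-128d/s}$. Also $(1-\alpha)^{2N}\ge e^{-4\alpha N}\ge e^{-8d/s}$. This proves (4.3).

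For $2\times2$ matrices, $\det(E+D)-\det E=\operatorname{tr}(\operatorname{adj}(E)D)+\det D$. The matrix $E=(A^{-1}-X_k)(\theta)$ is positive semidefinite with trace at most $w$. So $\eta=\|X_k-Y\|\le1$ implies $|g-h_k|\le\eta w+\eta^2\le2\eta w$. Now (4.4) follows from (4.3) and $72\le e^{5d/s}$. $\square$

### 4.2 Exact Newton iteration

*Proof of the lower bound in Theorem 2.2* Suppose first that $\log(1/\varepsilon)\ge288$. Apply Lemma 4.1 with $d=\lfloor s\log(1/\varepsilon)/144\rfloor\ge s$. Since $\|X_k\|\le\alpha N\le2d/s$, (3.4) and (4.4) give

$$\frac{\operatorname{dist}(X_k,S_{\rho_d})}{\|X_k\|}\ge\frac{e^{-141d/s}}{14d/s}>e^{-144d/s}\ge\varepsilon.$$

Thus $\operatorname{rank}_\varepsilon(X_k)>\rho_d\ge p^{2d/5}$, as required.

For the remaining $\varepsilon$ it suffices to find $k$ with $\operatorname{rank}_{0.01}(X_k)>\rho_d$, where $d=\lfloor s/100\rfloor$. Take $L=\lceil s\rceil$ and choose $k$ with $t=\alpha2^k\in(\frac12,1]$. There is a grid point $\theta_1\in[4\pi/s,5\pi/s]$, and at this point $\lambda\ge17$. From (4.1) and $f_N(\mu)\le\min(t,1/\mu)$ we get

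$$X_k(0)_{11}\ge1-e^{-t}\ge0.63\,t,\qquad X_k(\theta_1)_{11}\le\frac{1+t}{18}\le\frac t6.$$

Suppose that $\operatorname{rank}_{0.01}(X_k)\le\rho_d$. By (3.4) there is a trigonometric polynomial $q$ of degree at most $d$ within $0.07t$ of $X_k(\theta)_{11}$ on $\Omega$. Then $|q(0)-q(\theta_1)|>0.3t$. On the other hand, (3.5) gives $\sup|q|\le1.1t$, and Bernstein's inequality yields $|q(0)-q(\theta_1)|\le1.1t\cdot5\pi d/s<0.2t$. This is a contradiction. $\square$

For $p=9$, the second case has $n=\dim H=2L\,2^L$ with $L=\lceil s\rceil$. It is the example announced in the introduction.

### 4.3 Newton iteration with truncation

*Proof of Theorem 2.3* Put $\ell=\log(1/\varepsilon)$ and $d=\lfloor s\ell/1000\rfloor$. Since $\ell\ge5\log\kappa_0$, we may assume $d\ge s$. Choose $L,k,N$ as in Lemma 4.1. Then

$$\operatorname{dist}(X_k,\mathcal T_d)\ge\varepsilon^{0.141},\qquad N\le\Lambda\ell. \tag{4.5}$$

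For Hermitian $Y$ we have

$$\|\Phi(Y)\|_\tau\ge\tau(YAY)-2\|Y\|_\tau\ge\|Y\|_\tau^2/\Lambda-2\|Y\|_\tau.$$

If $\|Y_i\|_\tau>6\Lambda$ for some $i$, the norm would at least double at every later step. Boundedness therefore gives $\|Y_i\|_\tau\le6\Lambda$ for all $i$. The errors $\Delta_i=Y_i-\Phi(Y_{i-1})$ then satisfy $\|\Delta_i\|_\tau\le2\varepsilon\|Y_i\|_\tau\le12\varepsilon\Lambda$.

Let $M$ be the order of $A$. Using the ordinary singular value decomposition, write

$$\Delta_i=\Delta_i'+\Delta_i'',\qquad\|\Delta_i'\|\le12\sqrt\varepsilon\,\Lambda,\qquad\operatorname{rank}\Delta_i''\le\varepsilon M.$$

Define $Y_0'=\alpha I$ and $Y_i'=\Phi(Y_{i-1}')+\Delta_i'$, and put $\eta=12N^2\Lambda\sqrt\varepsilon$. Since $\Lambda\eta\le12\kappa^2\ell^2\sqrt\varepsilon\le12\ell^2\varepsilon^{0.1}\le1$, induction with (2.4) gives

$$\|Y_i'-X_i\|\le6(3^i-1)\Lambda\sqrt\varepsilon\le\eta\qquad(i\le k).$$

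By (2.3), applying $\Phi$ at most doubles the ordinary rank of a difference. Hence $Z=Y_k-Y_k'$ has ordinary rank at most $N\varepsilon M$, and $\|Z\|_\tau\le8\Lambda$. Bounding $\|C_j(Z)\|$ by $2/M$ times the nuclear norm of $Z$, we find

$$\|C_j(Z)\|\le2\sqrt{N\varepsilon}\,\|Z\|_\tau\le\eta.$$

Suppose that $Y_k$ has tensor rank at most $b^d$. For $|j|>d$, (3.3) gives $\|C_j(Y_k)\|\le9\Lambda2^{-d/2}\le\eta$, because $2^{-d}\le\varepsilon$ for large $s$. The decomposition $X_k=Y_k-Z-(Y_k'-X_k)$ now shows that $\|C_j(X_k)\|\le3\eta$ for $|j|>d$. There are at most $18d$ such indices, so

$$\operatorname{dist}(X_k,\mathcal T_d)\le54d\eta\le C\kappa^{7/4}\ell^3\sqrt\varepsilon\le C\ell^3\varepsilon^{0.15}.$$

For large $\kappa_0$ this contradicts (4.5). Thus the tensor rank of $Y_k$ exceeds $b^d\ge p^{d/5}$. $\square$

*Remark 4.2* Symmetry and boundedness were used only to obtain $\|Y_i\|_\tau\le6\Lambda$ for $i\le k$. Taking $Y_i=X_i$ for $i<k$, we see that the lower bound of Theorem 2.2 also holds in the Frobenius norm when $\varepsilon\le\kappa^{-5}$.

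*Proof of Theorem 2.4(b)* Take $d=\lfloor(s/137)\log(s/432)\rfloor\ge s$ and $\rho=\rho_d$, and choose $L,k$ as in Lemma 4.1.

For Hermitian $Z\in\mathcal T$, let $Q$ be a Hermitian best approximation from $\mathcal T_d$, let $\eta=\|Z-Q\|$, and set $R(Z)=Q-2\eta I$. Then

$$\eta I\preceq Z-R(Z)\preceq3\eta I. \tag{4.6}$$

For all other $Z$, let $R(Z)$ be a best approximation from $S_\rho$. By (3.4), $R$ is $21$-quasi-optimal.

The iterates (2.2) are Hermitian elements of $\mathcal T_d$, and $Y_{i+1}\preceq\Phi(Y_i)\preceq2Y_i$. Thus an inequality $v^*Y_iv\le0$ with $v\ne0$ persists at all later steps and excludes convergence to $A^{-1}$. It remains to refute the assumption that every $Y_i$ is positive definite.

Under this assumption, (2.5) and (4.6) give $0\prec Y_{i+1}\preceq A^{-1}-\eta I$, where $\eta$ belongs to $Z=\Phi(Y_i)$. So $\eta<\alpha$, and $D_i=\Phi(Y_i)-Y_{i+1}$ satisfies $0\preceq D_i\preceq3\alpha I$. The residuals $E_i=I-A^{1/2}Y_iA^{1/2}$ obey

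$$E_{i+1}=E_i^2+A^{1/2}D_iA^{1/2},\qquad0\preceq E_i\preceq I.$$

Put $g_i(\theta)=\det E_i(\theta)=\det(A^{-1}-Y_i)(\theta)\in[0,1]$. The adjugate of a $2\times2$ matrix between $0$ and $I$ also lies between $0$ and $I$. Differentiating the determinant along the segment from $E_i(\theta)^2$ to $E_{i+1}(\theta)$, we obtain

$$g_i^2\le g_{i+1}\le g_i^2+3\alpha w.$$

Since $h_{i+1}=h_i^2$, it follows that $|g_{i+1}-h_{i+1}|\le2|g_i-h_i|+3\alpha w$.

Choose $m$ with $d/2<2^m\le d$. For $i\le m$, the matrix $X_i$ is a polynomial in $A$ of degree less than $d$, so it lies in $\mathcal T_d$. Hence $Y_m=X_m$ and $g_m=h_m$. Therefore

$$|g_k-h_k|\le3\alpha w\,2^{k-m}\le12w/s\qquad\text{on }\Omega.$$

By the choice of $d$ we have $12/s<\frac1{36}e^{-136d/s}$, which contradicts (4.3). $\square$

### 4.4 Division-free iterations

Let $W_m=\{P(A):\deg P\le m\}$. We show that a quasi-optimal truncation can map $W_{3d}$ into $W_d$, although $W_d$ is far from $A^{-1}$.

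*Proof of Theorem 2.5* Take $d=\lfloor\sqrt\delta\,s/20\rfloor$ and $L=\lceil100d/\delta\rceil$. The hypotheses ensure $d\ge2$ and $6/(b-1)\le\delta/2$.

Let $\deg P\le3d$, and let $\|\cdot\|_\infty$ be the maximum norm on $[1/\Lambda,\Lambda]$. This interval has length at least $s^2$, so Markov's inequality gives $\|P'\|_\infty\le0.045\,\delta\|P\|_\infty$. By (4.1), for all real $\theta$,

$$|P(A(\theta))_{11}-P(\lambda)|=\frac{|P(1/\lambda)-P(\lambda)|}{1+\lambda}\le\|P'\|_\infty.$$

On $[1/\Lambda,1]$, the polynomial $P$ differs from $P(1)=P(A(0))_{11}$ by at most $\|P'\|_\infty$ as well. Hence $\sup_\theta|P(A(\theta))_{11}|\ge\|P\|_\infty-\|P'\|_\infty$. Together with (3.5), this yields

$$(1-\delta/10)\|P\|_\infty\le\max_{\theta\in\Omega}|P(A(\theta))_{11}|. \tag{4.7}$$

By the Cayley–Hamilton theorem, $A(\theta)^{j+1}=wA(\theta)^j-A(\theta)^{j-1}$. Since $A(\theta)_{11}=w-1$, the entry $(A(\theta)^j)_{11}$ is a monic polynomial of degree $j$ in $w$. Thus every even trigonometric polynomial of degree at most $d$ has the form $\tilde P(A(\theta))_{11}$ with $\deg\tilde P\le d$.

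Now let $X=P(A)\in W_{3d}$, and let $Q$ be a best approximation to $X$ from $\mathcal T_d$. Write the even part of $Q(\theta)_{11}$ as $\tilde P(A(\theta))_{11}$ and set

$$R(X)=\tilde P(A)\in W_d\subset S_{\rho_d}.$$

The function $X(\theta)_{11}$ is even and $\Omega$ is symmetric, so taking the even part does not increase the error in this entry. Applying (4.7) to $P-\tilde P$, and then (3.4), gives

$$\|X-R(X)\|\le\frac{\operatorname{dist}(X,\mathcal T_d)}{1-\delta/10}\le\frac{1+6/(b-1)}{1-\delta/10}\operatorname{dist}(X,S_{\rho_d}).$$

The factor is at most $1+\delta$. For arbitrary $b\ge2$ and $\delta=1$ it is at most $8$, which covers the last assertion of the theorem. Outside $W_{3d}$, let $R$ be a best approximation from $S_{\rho_d}$. The rank $\rho_d\ge p^{2d/5}$ has the required size.

The space $W_d$ contains $I$ and $A$, and $R(W_{3d})\subset W_d$. Hence every reachable matrix has the form $Y=P(A)$ with $\deg P\le d$. Suppose that $\|Y-A^{-1}\|\le\Lambda/3$. Then $\|P\|_\infty\le3\Lambda/2$ by (4.7), and Markov's inequality gives

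$$|P(1/\Lambda)-P(1)|\le\frac{2d^2}{s^2}\|P\|_\infty\le\frac\Lambda{100}.$$

But $1/\Lambda$ and $1$ are eigenvalues of $A$, so the same difference is at least $\Lambda-1-2\Lambda/3$. This is a contradiction for $\Lambda\ge4$. $\square$

*Remark 4.3* The same truncation obstructs the coupled square root iteration (4.9) of [7]. For $B=A^2$, all four matrices $B^{\pm1},B^{\pm1/2}$ have tensor rank at most $p^2$. Since $B\in W_d$ and that iteration uses products of at most three factors, its truncated iterates remain in $W_d$. No multiple of an iterate approximates $B^{-1/2}=A^{-1}$ with relative error at most $1/3$.

## 5 Concluding remarks

Small tensor rank of $A$ and $A^{-1}$ does bound the approximate ranks of the Newton iterates, independently of the matrix size. The sharp bound, however, is exponential in $\kappa^{1/4}$. The mild growth observed in [7] therefore depends on further properties of the Laplacian. Likewise, a global convergence theory with moderate ranks has to use more about the matrix, or more about the truncation than quasi-optimality in the spectral norm.

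All lower bounds concern the worst case, and we have not optimised the constants or $\kappa_0$. The truncations in Theorems 2.4(b) and 2.5 are adapted to the matrix, whereas Theorem 2.3 applies to every sufficiently accurate truncation that preserves symmetry. For Newton's method the upper and lower exponents agree up to constants. For arbitrary division-free methods, a factor $\log\kappa$ remains between the exponents in Theorems 2.4(a) and 2.5.
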